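# Meta-Learning Representations from Bandit Logs without Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation for linear contextual bandits is normally learned from the arms and the rewards of earlier tasks. We ask what can still be learned once the rewards are erased. We are given the arms chosen by an unknown policy during $m$ rounds of each of $T$ tasks, whose parameters lie in an $r$-dimensional subspace of $\mathbb R^d$. The logs may be much shorter than $d$, so that no task is close to being solved. Our main result is that a policy which earns reward reveals the subspace.

For Gaussian arms and rotation-equivariant policies, we determine the minimax error as a function of the fraction $\rho$ of the optimal reward that the policy collects. The threshold for perfect concealment is $\rho\asymp d^{-1/2}$. For greedy logs the squared error is $O\big(\frac{rd}{mT}(1+\frac rm)\big)$, which is the minimax rate for i.i.d. data *with* rewards. We then drop the symmetry. For arms with independent subGaussian entries and $r\ll m\ll d$, every policy whose reward has the best possible order reveals most of a random representation after about $rd/m$ tasks. With $m\ge 2d$, a policy can keep most of it hidden forever. One spectral algorithm attains all our upper bounds.

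## 1 Introduction

When many learning tasks share a low dimensional representation, the data of past tasks can make a new task cheap. Cella, Lounici and Pontil (2022) brought this idea to linear contextual bandits. They store the arms and rewards of completed tasks, estimate the representation from these logs, and run a greedy policy on the estimated features.

Bandit logs differ from regression samples in that later inputs depend on earlier outputs. That work treats the dependence as a difficulty, to be handled with martingale tools. But it also means that the chosen arms contain a record of the rewards. This suggests a question: **are the rewards in the logs needed at all?** The answer matters when rewards are private or were never stored. It also matters to anyone who hopes to protect a representation by withholding them.

If each log is much longer than the dimension, its last choices are nearly optimal and can be imitated. The harder case is that of short logs. Each agent then collects only a fraction of order $\sqrt{m/d}$ of the optimal reward, and follows a direction almost orthogonal to its task. We show that the rewards can be dispensed with even there.

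**Contributions.** We propose an estimator which projects each chosen arm onto the span of the earlier ones, averages within each task, and applies PCA across tasks. It uses neither the rewards, nor the rejected arms, nor a description of the policy. We prove three results about it.

First, for Gaussian arms and equivariant policies it is minimax optimal, and the optimal rate is governed by the reward that the policy earns (Theorems 1 and 2). Second, on short logs it succeeds against arbitrary policies, including ones designed to mislead it, and without Gaussian arms (Theorem 3). Third, on greedy logs with unit noise, deleting the rewards costs only a constant factor, and we bound the resulting transfer regret (Corollary 1).

**Literature Review.** For i.i.d. regression tasks, Tripuraneni et al. (2021) analysed a method of moments. Niu et al. (2024) identified, up to logarithms, the optimal squared error $\frac{rd}{mT}(1+\frac rm)$ at constant noise level. Cai et al. (2026) obtained sharp rates for ill-conditioned task collections and nonlinear links. For bandit logs, Cella et al. (2022) require $m\gtrsim d+T$, while Kausik et al. (2024) allow short logs but need a non-adaptive behaviour policy. All these methods read the rewards. Applying PCA to one statistic per task is standard in this literature, and our contribution lies in the statistic.

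Inferring rewards from the actions of a single learner was studied by Guo et al. (2022), Hüyük et al. (2022) and Petriconi et al. (2026). The closest result is that of Kong et al. (2026). They imitate the final part of one linear contextual bandit log, and we share their device of discarding the early rounds. Their error is $\tilde O(\sqrt{d/m})$, and they need the learner to pick the optimal arm most of the time. They therefore give no guarantee for $m<d$. Representation learning for imitation (Arora et al., 2020) assumes expert demonstrations. We know of no earlier guarantee for learning a representation from the choices of agents who have not yet learned their tasks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or a tensor, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the matrix norms. The $j$-th largest eigenvalue is $\lambda_j$, and $P^\perp=I-P$ for a projection $P$. Positive constants $c,C,C_0,\dots$ depend only on the quantities $K,C_z,\nu$ introduced below. Throughout, $d\ge C$ and $m$ is even.

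## 2 Problem Setting

We describe a single task first, and then the data available to the meta-learner.

### 2.1 Linear Contextual Bandits

At round $n$ of a task $w\in\mathbb R^d$, the agent receives $K\ge2$ arms $\mathcal D_n=(x_{n,1},\dots,x_{n,K})$. It picks one of them, $x_n$, and observes $y_n=\langle x_n,w\rangle+\eta_n$. A *policy* draws the index of the arm from a probability vector $\pi_n(h_{n-1},\mathcal D_n)$, where $h_n=(x_i,y_i)_{i\le n}$. We put $\mathcal F_n=\sigma(w,h_n)$ and $\bar w=w/\|w\|$. The projection onto the span of $x_1,\dots,x_n$ is $P_n$.

**Assumption 1 (Arms and noise).** The sets $\mathcal D_n$ are i.i.d. Each arm has independent centred entries with variance one and subGaussian norm at most $C_z$. Arms in the same set may be dependent. The decision sets, the noise sequence and the task are independent.

The law of the noise is arbitrary unless we specify it. By *Gaussian arms* we mean $K$ independent $N(0,I_d)$ vectors. In that case the optimal expected reward per round is $\mu\|w\|$, where $\mu$ is the expected maximum of $K$ independent standard normal variables.

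**Definition 1 (Equivariance).** A policy is *equivariant* if its probabilities do not change when one orthogonal matrix is applied to all past and present arms.

Examples are the greedy policy with minimum norm least squares or ridge regression, $\varepsilon$-greedy, LinUCB, and Thompson sampling with a centred isotropic prior.

### 2.2 Meta-Learning from Choices

The representation is a matrix $B\in\mathbb R^{d\times r}$ with orthonormal columns, where $r\le d/2$.

**Assumption 2 (Tasks).** Given $B$, the tasks are independent copies of $w=RB\theta$. The norm $R>0$ and the unit vector $\theta\in\mathbb R^r$ are independent, and their laws do not depend on $B$. Moreover $\mathbb E\theta=0$, and $\Lambda=\mathbb E\theta\theta^\top$ satisfies $\frac\nu rI\preceq\Lambda\preceq\frac1{\nu r}I$.

The same unknown policy is run independently for $m$ rounds on each of $T$ tasks. The meta-learner sees only the chosen arms $(x_{t,n})_{t\le T,\,n\le m}$. It returns a matrix $\widehat B$ with orthonormal columns, whose loss is
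$$\ell(\widehat B)=\tfrac1r\|\Pi B\|_F^2\in[0,1],\qquad \Pi=I-\widehat B\widehat B^\top .$$

For Gaussian arms, the *efficiency* of the policy is
$$\frac{2}{\mu m}\sum_{n=m/2+1}^m\mathbb E\langle x_n,\bar w\rangle .$$
This is the average fraction of the optimal reward collected in the second half of a log. It is $0$ for random play and $1$ for optimal play.

## 3 A Spectral Solution

The average of the chosen arms is correlated with $w$, but for $m<d$ it carries noise of squared norm about $d/m$. An agent can only have learned about $w$ within the span of the arms it has tried. Projecting onto that span therefore keeps the correlation and removes most of the noise.

> **Algorithm 1: PCA of Projected Choices**
>
> **Require:** the chosen arms and an output rank $\hat r$.
> 1. For each task $t$, compute $v_t=\frac2m\sum_{n=m/2+1}^m P_{t,n-1}\,x_{t,n}$.
> 2. Set $s_t=v_t/\|v_t\|$, or $s_t=0$ if $v_t=0$.
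> 3. Return the top $\hat r$ eigenvectors $\widehat B$ of $\widehat M=\frac1T\sum_t s_ts_t^\top$.

We drop the index $t$ when discussing one task. Let $a_n=\mathbb E[x_n\mid\mathcal F_{n-1}]$, and write
$$v=\bar a+Z,\qquad \bar a=\frac2m\sum_{n>m/2}P_{n-1}a_n,\qquad \beta=\min(1,d/m).$$

**Lemma 1.** *Under Assumption 1, every policy satisfies $\|a_n\|\le C$ and $\mathbb E[\|Z\|^4\mid w]\le C\beta^2$. In particular $\mathbb E[\|v\|^4\mid w]\le C$. For Gaussian arms $\|a_n\|\le\mu$, and if the policy is also equivariant then $P_{n-1}a_n=a_n$.*

*Proof.* For a unit vector $u$ we have $\langle u,a_n\rangle\le\mathbb E\max_k\langle u,x_{n,k}\rangle$. This is at most $\sqrt K$, and equals $\mu$ for Gaussian arms. Summing over the $K$ arms gives
$$\mathbb E[\|P_{n-1}x_n\|^4\mid\mathcal F_{n-1}]\le C\min(m,d)^2 .$$
As $mZ/2$ is a sum of martingale differences, Burkholder's inequality yields $\mathbb E[\|Z\|^4\mid w]\le Cm^{-2}\min(m,d)^2$.

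For Gaussian arms and an equivariant policy, $a_n$ is a function of $h=h_{n-1}$ with $a_n(Oh)=Oa_n(h)$ for every orthogonal $O$. The reflection $O=2P_{n-1}-I$ fixes $h$, so it fixes $a_n$. ∎

### 3.1 Bounding the Estimation Error

For $\rho\in(0,1]$ define
$$\tau=\frac{1-\rho+\beta}{\rho^2},\qquad T_0=\frac r{\rho^2}\Big(1+\frac r{d\rho^2}\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with Gaussian arms. Let the policy be equivariant, with efficiency at least $\rho\ge C_0/\sqrt d$. Then Algorithm 1 with $\hat r=r$ satisfies*
$$\mathbb E\,\ell(\widehat B)\le C\,\frac{r\tau}T\Big(1+\frac{r\tau}d\Big)+d\,e^{-cT/T_0}.$$

We use the matrix Chernoff bounds (Tropp, 2012). Let $\widehat S$ be the empirical second moment of $T$ i.i.d. vectors in the unit ball of $\mathbb R^p$, and let $S=\mathbb E\widehat S$. Then, for $\delta\in(0,1)$ and $x>0$,
$$\begin{aligned}\mathbb P\big(\lambda_p(\widehat S)\le(1-\delta)\lambda_p(S)\big)&\le p\,e^{-T\delta^2\lambda_p(S)/2},\\ \mathbb P\big(\lambda_1(\widehat S)\ge\lambda_1(S)+x\big)&\le p\,e^{-Tx^2/(2\lambda_1(S)+x)}.\end{aligned}\tag{1}$$

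*Proof.* With Gaussian arms $v\neq0$ almost surely. Put $\omega=\langle s,\bar w\rangle$ and $\kappa=\mathbb E\omega^2$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mu\rho\le\mathbb E\langle\bar a,\bar w\rangle=\mathbb E\langle v,\bar w\rangle\le\big(\kappa\,\mathbb E\|v\|^2\big)^{1/2}.$$
Thus $\kappa\ge c\rho^2\ge2/d$, if $C_0$ is large. Next, $1-\omega^2$ is the squared distance from $\bar w$ to the line through $v$. Since $\|\bar a\|\le\mu$,
$$1-\kappa\le\mathbb E\|v/\mu-\bar w\|^2\le2\,\mathbb E\|\bar a/\mu-\bar w\|^2+C\beta\le4(1-\rho)+C\beta .$$
Together these bounds give
$$(1-\kappa)/\kappa\le C\tau. \tag{2}$$

By equivariance and the independence of $R$ and $\theta$, the variable $\omega$ is independent of $\bar w$. Moreover $s=\omega\bar w+\sqrt{1-\omega^2}\,\zeta$, where given $(\omega,\bar w)$ the vector $\zeta$ is uniform on the unit sphere of $\bar w^\perp$. Therefore
$$\mathbb E\widehat M=bI+(\kappa-b)B\Lambda B^\top,\qquad b=\frac{1-\kappa}{d-1}\le\frac1d\le\frac\kappa2 .$$

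Let $g=\nu\kappa/(2r)$, and let $B_\perp$ complete $B$ to an orthogonal matrix. Consider the blocks
$$A=B^\top\widehat MB,\qquad D=B_\perp^\top\widehat MB_\perp,\qquad E=B_\perp^\top\widehat MB .$$
Their means are at least $(b+g)I$, equal to $bI$, and equal to $0$, respectively. We have $g^2/(b+g)\ge c/T_0$. By (1), outside an event of probability $de^{-cT/T_0}$,
$$\lambda_r(A)\ge b+2g/3,\qquad\lambda_{r+1}(\widehat M)\le\lambda_1(D)\le b+g/3 .$$
As $\Pi$ commutes with $\widehat M$, we have $\Pi BA-\widehat M\Pi B=-\Pi B_\perp E$. Taking the inner product with $\Pi B$ shows that $\|\Pi B\|_F\le3\|E\|_F/g$ outside the exceptional event.

Finally, $\|B_\perp^\top s\|^2\le1-\omega^2$ and $\mathbb E[\|B^\top s\|^2\mid\omega]\le\omega^2+r/d$. By Jensen's inequality,
$$\mathbb E\|E\|_F^2=\frac1T\,\mathbb E\big[\|B_\perp^\top s\|^2\|B^\top s\|^2\big]\le\frac{(1-\kappa)(\kappa+r/d)}T .$$
It follows that
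$$\mathbb E\ell\le\frac{Cr}T\cdot\frac{1-\kappa}\kappa\Big(1+\frac r{d\kappa}\Big)+de^{-cT/T_0}.$$
We conclude by (2), which also gives $1/\kappa\le1+C\tau$. ∎

### 3.2 A Matching Lower Bound

An *instance* consists of a representation, a task law, a noise law and a policy. The next result is proved in Appendix A.

**Theorem 2.** *Consider Gaussian arms, instances satisfying Assumptions 1 and 2, and estimators of rank $r$.*

*(i) Let $C_0/\sqrt d\le\rho\le1$, and suppose that $m\ge2d$ or $\rho\le c\sqrt{m/d}$. For every estimator based on the chosen arms, there is an instance with an equivariant policy of efficiency at least $\rho$ on which*
$$\mathbb E\ell\ge c\min\Big\{1,\ \frac{r\tau}T\Big(1+\frac{r\tau}d\Big)\Big\}.$$

*(ii) There are a task law, a noise law and an equivariant policy of efficiency at least $\sqrt{2/(\pi d)}$ for which the law of the chosen arms does not depend on $B$.*

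*(iii) Let $R=1$, let $\theta$ be uniform, and let the noise be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. For every policy, and every estimator which sees the rewards as well, some $B$ gives $\mathbb E\ell\ge c\min\{1,\sigma^2rd/(mT)\}$.*

**Result Discussion.** Once $T\ge CT_0\log\max(d,m)$, the exponential term in Theorem 1 is dominated by the first term. The upper and lower bounds then agree up to constants. Theorem 1 and part (ii) also locate the threshold for concealment. An equivariant policy can hide $B$ at efficiency of order $d^{-1/2}$, and cannot hide it at efficiency $C_0d^{-1/2}$.

The restriction in (i) loses only a constant, since no equivariant policy has efficiency above $\sqrt{m/d}$. Indeed, Lemma 1 bounds the efficiency by $\mathbb E\|P_m\bar w\|$. By equivariance we may take $\bar w$ uniform on the sphere. Its component outside the current span then has a uniformly random direction, and induction gives $\mathbb E\|P_n\bar w\|^2=n/d$ for $n\le d$.

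## 4 Learning from an Arbitrary Policy

A policy that is not equivariant can try to deceive the meta-learner. It may favour decoy directions, or apply a secret transformation to its estimate before acting. We now allow every policy and all arms satisfying Assumption 1. We must exclude policies that have $B$ built in, and we do so by drawing $B$ at random.

**Assumption 3 (Random representation).** The policy is fixed, $B$ is then drawn uniformly, and $dR^2\sim\chi^2_d$.

Each task thus has marginal law $N(0,I/d)$. We measure the policy by its *gain*
$$G=\frac2m\sum_{n=m/2+1}^m\mathbb E\langle x_n,w\rangle,$$
where the expectation includes $B$. The following lemma is our main technical result, and its proof is in Appendix B.

**Lemma 2.** *Let Assumptions 1–3 hold and let $m\le cd$. Every policy satisfies the following.*

*(a) $|G|\le C\sqrt{m/d}$, and*
$$\mathbb E\,\big\|\mathbb E[v\mid w]-\mathbb Ev-Gw\big\|^2\le C\,m^2/d^2 .$$

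*(b) For every fixed projection $P$ of rank $j$, $\ \mathbb E[\|Ps\|^2\mid w]\le C(j+m)/d$.*

In (a) the signal $Gw$ can have size $\sqrt{m/d}$, while every distortion that depends on the task has size $O(m/d)$. Part (b) limits the weight that the policy can place on decoy directions.

**Theorem 3.** *Let Assumptions 1–3 hold, with $m\le cd$ and $r\le\hat r<d$. For every policy with gain $G\ge\gamma\sqrt{m/d}$, where $\gamma>0$, Algorithm 1 satisfies*
$$\mathbb E\,\ell(\widehat B)\le\frac C{\gamma^2}\Big(\frac r{\hat r}+\frac rm+\frac md+\frac{rd\log d}{mT}\Big).$$

**Result Discussion.** A constant $\gamma$ is the best possible order of gain. For Gaussian arms and unit noise it is attained by the explore-then-commit policy of Appendix A. Fix $\gamma$ and a target loss. For $r\ll m\ll d$, a representation of rank $O(r)$ reaches that loss after $O(rd\log d/m)$ tasks, whatever the policy does.

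The statement fails for long logs. Take Gaussian arms, no noise, $d$ even and $m\ge2d$. Let $J$ be a uniformly random orthogonal conjugate of a fixed antisymmetric orthogonal matrix. Then $O=\frac12I+\frac{\sqrt3}2J$ is orthogonal. Consider the policy that takes the first arm for $m/2$ rounds, solves for $w$, and then maximises $\langle x,Ow\rangle$. It has efficiency $1/2$.

Its choices depend on $(B,J)$ only through $OB$, which is uniform and independent of $J$. Given $OB$ and the logs, a column of $B$ equals $\frac12b'-\frac{\sqrt3}2Jb'$. Here $b'$ is the corresponding column of $OB$, and $Jb'$ is uniform on the unit sphere of $b'^\perp$. Hence every estimator of rank $\hat r$ has, for some fixed $J$,
$$\mathbb E\ell\ge\frac34\Big(1-\frac{\hat r}{d-1}\Big),$$
however large $T$ is. An agent that has learned its task can disguise it, and Theorem 3 shows that an agent with a short log cannot.

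*Proof of Theorem 3.* Let $M_B=\mathbb E[ss^\top\mid B]$. Apply Lemma 2(b) to the projection onto its top $\hat r$ eigenvectors. This gives $\lambda_{\hat r+1}(M_B)\le C(\hat r+m)/(\hat rd)$. The eigenvalue $\hat\lambda=\lambda_{\hat r+1}(\widehat M)$ is at most the norm of $\widehat M$ compressed to the remaining eigenvectors of $M_B$. Integrating (1) conditionally on $B$, we get
$$\mathbb E\hat\lambda\le C\Big(\frac1d+\frac m{\hat rd}+\frac{\log d}T\Big). \tag{3}$$

Put $\phi_t=\Lambda^{-1/2}\theta_t$. These vectors are centred and isotropic, and $\|\phi_t\|^2\le r/\nu$. For the analysis only, define
$$H=\frac1T\sum_tv_t\phi_t^\top,\qquad S=\frac1T\sum_t\|v_t\|^2 .$$
Since $\|\Pi[s_1,\dots,s_T]\|_{\rm op}^2=T\hat\lambda$ and $v_t=\|v_t\|s_t$, we have $\|\Pi H\|_F^2\le Cr\hat\lambda S$. Lemma 1 gives $\mathbb E[S\mid B]\le C$ and $\operatorname{Var}(S\mid B)\le C/T$. As $\hat\lambda\le1$,
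$$\hat\lambda S\le(\mathbb E[S\mid B]+1)\,\hat\lambda+(S-\mathbb E[S\mid B])^2 .$$
Using also the conditional independence of the tasks, we obtain
$$\mathbb E\|\Pi H\|_F^2\le Cr\big(\mathbb E\hat\lambda+1/T\big),\qquad\mathbb E\|H-\mathbb E[H\mid B]\|_F^2\le Cr/T. \tag{4}$$

Let $F=\mathbb E[v\mid w]-\mathbb Ev-Gw$. Then
$$\mathbb E[H\mid B]=G\,(\mathbb ER)\,B\Lambda^{1/2}+\mathbb E[F\phi^\top\mid B].$$
By Bessel's inequality, the last term has squared Frobenius norm at most $\mathbb E[\|F\|^2\mid B]$. Also $\mathbb ER\ge1/2$ and $\|\Pi B\Lambda^{1/2}\|_F^2\ge\nu\ell$. Multiply the identity by $\Pi$, and apply (4) and Lemma 2(a):
$$G^2\,\mathbb E\ell\le C\big(r\,\mathbb E\hat\lambda+r/T+m^2/d^2\big).$$
The theorem follows from (3) and $G^2\ge\gamma^2m/d$. ∎

## 5 Meta-Learning from Greedy Logs

The greedy policy picks its first arm at random. At round $n+1$ it maximises $\langle x,\widehat w_n\rangle$, where $\widehat w_n$ is the minimum norm least squares estimate from $n$ rounds. Let $\cos_n$ be the cosine of the angle between $\widehat w_n$ and $w$. For Gaussian arms,
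$$\mathbb E[\langle x_{n+1},\bar w\rangle\mid\mathcal F_n]=\mu\cos_n .$$
The next lemma is proved in Appendix C.

**Lemma 3.** *Run the greedy policy with Gaussian arms in dimension $p$ and i.i.d. $N(0,\sigma^2)$ noise, where $\sigma^2\le2$.*

*(a) If $\|w\|\ge1/2$, then $1-\mathbb E\cos_n\le Cp/n$ for all $n\geq 1$.*

*(b) If $\|w\|=1$, then $\mathbb E\cos_n\ge c\sqrt{n/p}$ for $C\le n\le p/2$.*

On a new task from the same task law, we run the Meta-Represented Greedy Policy of Cella et al. (2022). This is the greedy policy on the features $\widehat B^\top x$. Its transfer regret over $N\ge2$ rounds is
$$\mathcal R_N=\sum_{n\le N}\Big(\max_k\langle x_{n,k},w\rangle-\langle x_n,w\rangle\Big).$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with Gaussian arms, $R=1$ and i.i.d. $N(0,\sigma^2)$ noise, $\sigma\le1$. Let the logs be greedy, with $m\ge C$ and*
$$T\ge Cr\Big(1+\frac dm\Big)\Big(1+\frac rm\Big)\log(dmN).$$
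*If $d/2<m<C_1d$, keep only the first $2\lfloor d/4\rfloor$ rounds of each log. Then Algorithm 1 with $\hat r=r$ gives*
$$\mathbb E\,\ell(\widehat B)\le C\frac{rd}{mT}\Big(1+\frac rm\Big),\qquad \mathbb E\mathcal R_N\le Cr\log N+CN\frac{rd}{mT}\Big(1+\frac rm\Big).$$

**Result Discussion.** The first bound is the optimal rate of Niu et al. (2024), obtained without observing any reward. For $\sigma=1$ and $m\ge r$, Theorem 2(iii) shows that restoring the rewards to these same logs would improve the worst-case error by at most a constant factor.

The regret bound stated by Cella et al. (2022) is $\tilde O\big(r\sqrt N\max(1,\sqrt{d/T})\big)$. It covers more general arms, but it uses the rewards and needs $m\gtrsim d+T$ and $N\le m$. In that range our bound is $O(r\log N+rd/T)$. Logarithmic regret for the greedy policy within a known representation is familiar (Bastani et al., 2021). The new part is the second term.

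*Proof.* The efficiency is the average of $\mathbb E\cos_n$ over $m/2\le n<m$. By Lemma 3 we may take $\rho=c\sqrt{m/d}$ when $m\le d/2$, and $\rho=1-Cd/m\ge1/2$ when $m\ge C_1d$. In the remaining range, truncation changes $m$ by a constant factor. In all cases
$$\rho\ge C_0/\sqrt d,\qquad\tau\le Cd/m,\qquad T_0\le Cr(1+d/m)(1+r/m).$$
Theorem 1 gives the first bound, since the condition on $T$ absorbs its exponential term.

Now fix $\widehat B$ and the new task, and put $\delta=\|\Pi w\|^2$. The selection ignores the components $\Pi x_{n,k}$. The agent therefore faces an $r$-dimensional Gaussian bandit with parameter $\widehat B^\top w$ and i.i.d. Gaussian noise of variance $\sigma^2+\delta\le2$. Its expected regret at round $n+1$ is $\mu(1-\sqrt{1-\delta}\,\mathbb E\cos_n)$.

If $\delta\le1/2$, this is at most $C(\delta+r/n)$ by Lemma 3(a). Otherwise it is at most $2\mu\le4\mu\delta$. Sum over the rounds and use $\mathbb E\delta\le\mathbb E\ell/\nu$. ∎

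## 6 Conclusions

We have studied how much of a shared representation can be recovered from the choices in bandit logs. For Gaussian arms and equivariant policies, the minimax error is set by the reward that the policy earns. For greedy logs it equals the optimal rate with rewards at unit noise. For short logs, even an arbitrary policy cannot earn the best order of reward while hiding the representation.

Our results need isotropic arms and an input rank. Theorem 3 also leaves an error that does not vanish with $T$, and we have not shown that its terms are sharp. Arms with unknown and unequal covariances remain open.

# Appendix

The remaining proofs are arranged as follows.

- Appendix A proves the lower bounds of Theorem 2.
- Appendix B proves Lemma 2, on arbitrary policies.
- Appendix C proves Lemma 3, on the greedy policy.

## A Proof of Theorem 2

The local packing follows Vu and Lei (2013). The use of Gaussian tasks to obtain the second term of the rate is due to Niu et al. (2024).

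**Packing.** Let $J$ consist of the first $r$ columns of a uniform element of $SO(d-r)$. For a fixed $J'$ with orthonormal columns, $\langle J,J'\rangle$ is centred and $\sqrt r$-Lipschitz. Concentration on $SO(d-r)$ (Vershynin, 2018, Theorem 5.2.7) gives $\mathbb P(\langle J,J'\rangle\ge r/2)\le e^{-crd}$. A maximal family with $\|J_i-J_j\|_F^2\ge r$ therefore has at least $e^{crd}$ members.

For $\varepsilon^2\le1/2$, let $B_j$ be $\sqrt{1-\varepsilon^2}\,I_r$ stacked on $\varepsilon J_j$. Put $\Delta_{ij}=B_iB_i^\top-B_jB_j^\top$. For $i\ne j$,
$$\|B_i-B_j\|_F^2\le4\varepsilon^2r,\qquad\varepsilon^2r\le\|\Delta_{ij}\|_F^2\le16\varepsilon^2r .$$
For estimators of rank $r$ we have $\ell=\|\widehat B\widehat B^\top-BB^\top\|_F^2/(2r)$. Suppose that, for every such $\varepsilon$, the laws of one log under any $B_i$ and $B_j$ have Kullback–Leibler divergence at most $\varepsilon^2\mathcal I$. Fano's inequality, with $\varepsilon^2=c\min\{1,rd/(T\mathcal I)\}$, then gives
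$$\max_j\mathbb E_{B_j}\ell\ge c\min\{1,\,rd/(T\mathcal I)\}. \tag{5}$$

**Part (iii).** Reveal $\theta$, which can only increase the divergence. By the chain rule the divergence is then
$$\frac1{2\sigma^2}\sum_{n\le m}\mathbb E\langle x_n,(B_i-B_j)\theta\rangle^2\le\frac{2Km\varepsilon^2}{\sigma^2}.$$
Apply (5).

**Part (ii).** Take no noise, $R=1$ and uniform $\theta$. Pick the first arm at round one, and afterwards maximise $\langle x,y_1x_1\rangle$. The efficiency is $\mathbb E\big[|\langle x_1,\bar w\rangle|/\|x_1\|\big]\ge\sqrt{2/(\pi d)}$. The choices are determined by the decision sets and the sign of $y_1$. For every $B$, this sign is uniform and independent of the decision sets.

**Part (i): a family of instances.** Let $R\theta\sim N(0,I_r/r)$ if $r\ge3$. If $r\le2$, let $R=1$ and let $\theta$ be uniform. In both cases $\mathbb ER^2=1$ and $\mathbb ER^{-2}\le3$. Take i.i.d. $N(0,\sigma^2)$ noise with $\sigma\ge1$, and put $n=m/2$.

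The policy picks the first arm for $n$ rounds. It then commits to maximising $\langle x,u\rangle$, where $u=\frac1n\sum_{i\le n}y_ix_i$. This policy is equivariant. The parameter $t=d\sigma^2/n$ can take any value $t\ge2d/m$. We claim that
$$\text{efficiency}\ \ge\ \max\big\{1-10t,\ c_1\min(1,t^{-1/2})\big\}. \tag{6}$$

The efficiency is the expected cosine between $u$ and $w$. One minus this cosine is at most $2\|u-w\|^2/R^2$, and
$$\mathbb E[\|u-w\|^2\mid w]=\big((d+1)R^2+d\sigma^2\big)/n .$$
This proves the first bound in (6).

For the second, condition on $w$ and $y=(y_1,\dots,y_n)$. Gaussian conditioning gives
$$\frac{nu}{\|y\|}=(A+\varsigma\xi)\bar w+\zeta,\qquad A=\frac{R\|y\|}{R^2+\sigma^2},\qquad\varsigma=\frac\sigma{\sqrt{R^2+\sigma^2}},$$
where $\xi\in\mathbb R$ and $\zeta\in\bar w^\perp$ are independent standard Gaussians. The function $\psi(x)=x/\sqrt{x^2+\|\zeta\|^2}$ is odd and increasing. The efficiency therefore equals
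$$\tfrac12\,\mathbb E\big[\psi(\varsigma\xi+A)-\psi(\varsigma\xi-A)\big],$$
and the integrand is nonnegative.

With probability at least $c$, we have simultaneously $R\ge1/2$, $|\xi|\le1$, $d/4\le\|\zeta\|^2\le4d$ and $A\ge c\sqrt n/\sigma$. On this event $\psi'\ge c/\sqrt d$ on $[-2\sqrt d,2\sqrt d]$, which proves (6). For $\sigma=1$ and $m\le d$, the same computation gives $G\ge c\sqrt{m/d}$ under Assumption 3.

**Part (i): divergences.** The chosen arms are a function of $(x_i,y_i)_{i\le n}$ and of independent decision sets. It suffices to bound the divergence of these $n$ pairs. Revealing $R\theta$ gives the bound $2n\varepsilon^2/\sigma^2=2\varepsilon^2d/t$.

For $r\ge3$ there is a second bound. Given $X=[x_1,\dots,x_n]$, the vector $y$ is centred Gaussian with covariance $\Sigma_j=\sigma^2I+X^\top B_jB_j^\top X/r$. The symmetrised divergence is
$$\tfrac12\operatorname{tr}\big[\Sigma_j^{-1}(\Sigma_i-\Sigma_j)\Sigma_i^{-1}(\Sigma_i-\Sigma_j)\big]\le\frac{\|X^\top\Delta_{ij}X\|_F^2}{2r^2\sigma^4}.$$
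Since $\Delta_{ij}$ has trace zero, $\mathbb E\|X^\top\Delta_{ij}X\|_F^2=n(n+1)\|\Delta_{ij}\|_F^2$. The divergence is thus at most $16\varepsilon^2d^2/(rt^2)$.

By (5), the risk is at least $c\min\{1,\frac{rt}T(1+\frac{rt}d)\}$ for $r\ge3$, and at least $c\min\{1,rt/T\}$ for $r\le2$. In the latter case $r\tau/d\le C$, because $\tau\le2/\rho^2\le Cd$. It is therefore enough to find $t\ge\max(2d/m,c\tau)$ for which (6) is at least $\rho$.

- If $\rho\le c_1\min(1,\sqrt{m/(2d)})$, take $t=c_1^2/\rho^2$.
- Otherwise the hypothesis of (i) forces $m\ge2d$ and $\rho>c_1$. If also $1-\rho\ge20d/m$, take $t=(1-\rho)/10$.

**Part (i): the remaining case.** Here $m\ge2d$ and $\tau\le Cd/m$, so it suffices to prove the bound $c\min\{1,rd/(mT)\}$. Take no noise, $R=1$ and uniform $\theta$. Pick the first arm for $m/2$ rounds, solve for $w$, and then play optimally. This policy is equivariant and has efficiency $1$.

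The first half of the choices is independent of $w$. Given $w$, the others are i.i.d. with density $K\Phi(\langle x,w\rangle)^{K-1}$ relative to $N(0,I)$, where $\Phi$ is the normal distribution function. Under this law $x=Yw+\zeta$. Here $Y$ is a maximum of $K$ standard normals, and $\zeta$ is an independent standard Gaussian in $w^\perp$.

The function $L=\log\Phi$ satisfies $|L''|\le1$. The divergence of one choice under unit vectors $w$ and $w'$ is therefore at most
$$(K-1)\Big[(1-\langle w,w'\rangle)\,\mathbb E[YL'(Y)]+\tfrac12\mathbb E\langle x,w-w'\rangle^2\Big]\le C\|w-w'\|^2 .$$
After revealing $\theta$ we may take $\mathcal I=Cm$ in (5). ∎

## B Proof of Lemma 2

The argument is related in spirit to the almost linearity of conditional means in high dimension (Hall and Li, 1993). Here the projections are chosen adaptively by the policy.

Let $z=\sqrt d\,w\sim N(0,I_d)$. Let $\mathcal G_n$ be generated by the entire noise sequence and by $(x_i,\langle x_i,z\rangle)_{i\le n}$. It contains the history $h_n$. Let $q_n$ be the unit vector along $P_{n-1}^\perp x_n$, or zero if that vector vanishes. Then $P_m=\sum_{n\le m}q_nq_n^\top$.

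Given $\mathcal G_{n-1}$, the arm $x_n$ is independent of $z$. The field $\mathcal G_n$ is obtained by observing first $x_n$ and then $\langle q_n,z\rangle$. By induction, given $\mathcal G_n$, the vector $P_nz$ is known and $P_n^\perp z$ is standard Gaussian on its subspace. In particular,
$$\mathbb E\langle P_{n-1}^\perp x_n,w\rangle=0,\qquad\mathbb E\|P_mw\|^2\le m/d .$$
Hence $G=\mathbb E\langle v,w\rangle=\mathbb E\langle v,P_mw\rangle$, and Lemma 1 gives $|G|\le C\sqrt{m/d}$.

**Lemma 4.** *Let $n\le d/2$ and condition on $\mathcal G_{n-1}$. Every tensor $Q$ of order $j$ on the range of $P_{n-1}^\perp$ satisfies*
$$\mathbb E\langle Q,q_n^{\otimes j}\rangle^2\le\begin{cases}C\|Q\|^2/d,&j=1,\\ C\big(\|Q\|^2+(\operatorname{tr}Q)^2\big)/d^2,&j=2,\\ C\|Q\|^2/d^2,&j\ge3.\end{cases}$$
*In particular, the bound $C\|Q\|^2/d$ holds for every $j\ge1$.*

*Proof.* At the cost of a factor $K$, replace the chosen arm by an arm $x$ with a fixed index. By the Hanson–Wright inequality, $\|P_{n-1}^\perp x\|^2\ge d/4$ except with probability $2e^{-cd}$. The exceptional event contributes at most $2e^{-cd}\|Q\|^2$. For $j\le3$, its complement contributes at most $Cd^{-j}\,\mathbb E\langle Q,x^{\otimes j}\rangle^2$.

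The last expectation equals $\|Q\|^2$ for $j=1$. It is at most $(\operatorname{tr}Q)^2+C\|Q\|^2$ for $j=2$. For $j=3$, the terms with three distinct indices have second moment at most $6\|Q\|^2$. The other terms sum to $\sum_ix_i^2(Ax)_i$, where $x_i$ now denotes a coordinate and $\|A\|_F^2\le3\|Q\|^2$. By the Cauchy–Schwarz inequality, their second moment is at most
$$d\sum_i\mathbb E\big[x_i^4(Ax)_i^2\big]\le Cd\|A\|_F^2 .$$
This settles $j\le3$.

For $j>3$, split $Q$ into slices $Q_\iota$ of order three. Since $\|q_n\|\le1$, we have $\langle Q,q_n^{\otimes j}\rangle^2\le\sum_\iota\langle Q_\iota,q_n^{\otimes3}\rangle^2$. The final claim uses $(\operatorname{tr}Q)^2\le d\|Q\|^2$. ∎

We use the Hermite expansion in the following form. A square integrable function $\varphi$ of a standard Gaussian vector $z'$ has coefficient tensors $Q_j$ of order $j\geq 0$, with $Q_0=\mathbb E\varphi$ and $Q_1=\mathbb E[\varphi z']$. For every unit vector $q$,
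$$\sum_j\|Q_j\|^2=\mathbb E\varphi^2,\qquad\mathbb E\big(\mathbb E[\varphi\mid\langle q,z'\rangle]\big)^2=\sum_j\langle Q_j,q^{\otimes j}\rangle^2. \tag{7}$$

**Lemma 5.** *Let $0\le i\le n\le m\le d/2$. If $\varphi$ is square integrable and measurable with respect to $\mathcal G_i$ and $z$, then*
$$\mathbb E\big(\mathbb E[\varphi\mid\mathcal G_n]-\mathbb E[\varphi\mid\mathcal G_i]\big)^2\le C\,\frac md\,\mathbb E\varphi^2 .$$

*Proof.* Fix $i<l\le n$ and condition on $\mathcal G_{l-1}$. Then $\varphi$ is a function of $z'=P_{l-1}^\perp z$, and $q_l$ is independent of $z'$. By (7) and Lemma 4, the $l$-th increment of the martingale $\mathbb E[\varphi\mid\mathcal G_l]$ has conditional second moment
$$\sum_{j\ge1}\mathbb E\big[\langle Q_j,q_l^{\otimes j}\rangle^2\mid\mathcal G_{l-1}\big]\le\frac Cd\,\mathbb E[\varphi^2\mid\mathcal G_{l-1}].$$
Take expectations and sum over $l$. ∎

**Proof of Lemma 2(a).** Let $F=\mathbb E[v\mid w]-\mathbb Ev-Gw$ and $V=\mathbb E\|F\|^2+d^{-2}$. By Lemma 1 and the identity $G=\mathbb E\langle v,w\rangle$,
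$$\mathbb EF=0,\qquad\mathbb E\langle F,w\rangle=0,\qquad\|F\|\le C(1+\|w\|). \tag{8}$$
Write $F_n=\mathbb E[F\mid\mathcal G_n]$ and $\varphi_i=\langle q_i,F\rangle$. The vector $v$ is $\mathcal G_m$-measurable and lies in the range of $P_m$. Thus (8) gives
$$\mathbb E\|F\|^2=\mathbb E\langle F,v\rangle=\mathbb E\langle P_mF_m,v\rangle\le C\Big(\sum_{i\le m}\mathbb E\big(\mathbb E[\varphi_i\mid\mathcal G_m]\big)^2\Big)^{1/2}. \tag{9}$$
We show that each summand is at most $CmV/d^2$.

*Rounds after $i$.* Given $\mathcal G_{i-1}$, the vectors $q_i$ and $F$ are independent. So $\mathbb E\varphi_i^2\le CV/d$ by Lemma 4. By Lemma 5,
$$\mathbb E\big(\mathbb E[\varphi_i\mid\mathcal G_m]-\mathbb E[\varphi_i\mid\mathcal G_i]\big)^2\le CmV/d^2 .$$

*Round $i$.* Condition on $\mathcal G_{i-1}$, and expand each coordinate of $P_{i-1}^\perp F$ as a function of $P_{i-1}^\perp z$. The coefficients of degree $j$ form a tensor $Q_j$ of order $j+1$. By (7) and Lemma 4,
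$$\begin{aligned}\mathbb E\big(\mathbb E[\varphi_i\mid\mathcal G_i]\big)^2&=\sum_{j\ge0}\mathbb E\langle Q_j,q_i^{\otimes(j+1)}\rangle^2\\&\le\frac Cd\,\mathbb E\|Q_0\|^2+\frac C{d^2}\,\mathbb E(\operatorname{tr}Q_1)^2+\frac{CV}{d^2}.\end{aligned}\tag{10}$$

*Rounds before $i$.* The two coefficients that remain are
$$Q_0=P_{i-1}^\perp F_{i-1},\qquad\frac{\operatorname{tr}Q_1}{\sqrt d}=\mathbb E[\langle F,w\rangle\mid\mathcal G_{i-1}]-\langle F_{i-1},P_{i-1}w\rangle .$$
The field $\mathcal G_0$ is independent of $w$. By (8), Lemma 5 applied from time $0$ gives
$$\mathbb E\|F_{i-1}\|^2\le C\frac md V,\qquad\mathbb E\big(\mathbb E[\langle F,w\rangle\mid\mathcal G_{i-1}]\big)^2\le C\frac md\,\mathbb E\big[\|F\|^2\|w\|^2\big].$$
Split the expectations of $\|F\|^2\|w\|^2$ and $\|F_{i-1}\|^2\|w\|^2$ according to whether $\|w\|\le2$. Both $F$ and $F_{i-1}$ have bounded fourth moments. The event $\|w\|>2$ therefore contributes at most $Ce^{-cd}\le CV/d$ to each. The two expectations are thus at most $CV$ and $CmV/d$, respectively.

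It follows that $\mathbb E(\operatorname{tr}Q_1)^2\le CmV$, and so (10) is at most $CmV/d^2$.

Inequality (9) now gives $V\le C(m/d)\sqrt V+d^{-2}$. Hence $V\le Cm^2/d^2$. ∎

**Proof of Lemma 2(b).** We use Theorem 4.6.1 of Vershynin (2018). If an $a\times b$ matrix has independent, centred, isotropic subGaussian rows, then with probability at least $1-2e^{-x^2}$ its singular values lie within $C(\sqrt b+x)$ of $\sqrt a$.

Let $X=[x_1,\dots,x_m]$. For each of the $K^m$ fixed sequences of arm indices, the corresponding matrix has independent entries. Since $m\le cd$, a union bound shows that $\sigma_{\min}(X)\ge\sqrt d/2$ except with probability $e^{-cd}$. On this event $\|Ps\|^2\le4\|PX\|_{\rm op}^2/d$, because $s$ lies in the range of $X$.

Let $X_k$ collect the $k$-th arms of all $m$ rounds. Then $XX^\top\preceq\sum_kX_kX_k^\top$. The same theorem, applied to $X_k^\top$ restricted to the range of $P$, gives $\mathbb E\|PX_k\|_{\rm op}^2\le C(j+m)$. These bounds involve only the decision sets, which are independent of $w$. ∎

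## C Proof of Lemma 3

**Part (a).** The first arm is standard Gaussian. Given the past, each later chosen arm is $Yu+\zeta$. Here $u$ is the direction of the current estimate, $Y$ is a maximum of $K$ standard normals, and $\zeta$ is an independent standard Gaussian in $u^\perp$. Thus $x_i$ is conditionally subGaussian, and
$$cI\preceq\mathbb E[x_ix_i^\top\mid\mathcal F_{i-1}]\preceq CI .$$

Apply Bernstein's inequality for martingales to the quadratic forms of $\sum_i(x_ix_i^\top-\mathbb E[x_ix_i^\top\mid\mathcal F_{i-1}])$, over a $1/4$-net of the sphere with at most $9^p$ points. For $n\ge Cp$, this gives $\sum_{i\le n}x_ix_i^\top\succeq cnI$ except with probability $2e^{-cn}$. On that event
$$1-\cos_n\le\frac{2\|\widehat w_n-w\|^2}{\|w\|^2}\le\frac C{n^2}\Big\|\sum_{i\le n}\eta_ix_i\Big\|^2 .$$
The right side has expectation at most $Cp/n$. For $n<Cp$ the claim is trivial.

**Part (b).** The choice at round $j$ depends only on the projections of the arms onto the range of $P_{j-1}$. Hence $P_{j-1}^\perp x_j=L_jq_j$, where $L_j^2\sim\chi^2_{p-j+1}$ and $q_j$ is uniform on the unit sphere of the orthogonal complement. Given the past, $L_j$, $q_j$, $P_{j-1}x_j$ and $\eta_j$ are independent.

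In particular, $q_1,\dots,q_n$ is a uniformly random orthonormal frame. So $S=\|P_nw\|^2$ has the Beta$(\frac n2,\frac{p-n}2)$ law, with mean $n/p$ and variance at most $2n/p^2$.

The error $e_j=\widehat w_j-P_jw$ is the unique vector in the range of $P_j$ with $\langle x_i,e_j\rangle=\eta_i$ for all $i\le j$. Therefore
$$e_j=e_{j-1}+\epsilon_jq_j,\qquad\epsilon_j=\frac{\eta_j-\langle x_j,e_{j-1}\rangle}{L_j}.$$
For $j\le p/2$ we have $\mathbb EL_j^{-2}\le4/p$, and so $\mathbb E\epsilon_j^2\le C(1+\mathbb E\|e_{j-1}\|^2)/p$. Since $\|e_j\|^2=\|e_{j-1}\|^2+\epsilon_j^2$, induction gives $\mathbb E\|e_n\|^2\le Cn/p$. Thus $\mathbb E\|\widehat w_n\|^2\le Cn/p$.

Given the past, $q_j$ is symmetric and independent of $\epsilon_j$. So $\langle e_n,w\rangle=\sum_{j\le n}\epsilon_j\langle q_j,w\rangle$ is a martingale, and
$$\mathbb E\langle e_n,w\rangle^2\le\frac2p\,\mathbb E\|e_n\|^2\le\frac{Cn}{p^2}.$$
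By Chebyshev's inequality, $\langle\widehat w_n,w\rangle=S+\langle e_n,w\rangle\ge n/(2p)$ except with probability $C/n$. By Markov's inequality, $\|\widehat w_n\|\le C\sqrt{n/p}$ with probability at least $3/4$.

For large $n$ it follows that $\cos_n\ge c\sqrt{n/p}$ with probability at least $1/2$, and that $\mathbb P(\cos_n<0)\le C/n$. Since $|\cos_n|\le\sqrt S$ always, the Cauchy–Schwarz inequality gives
$$\mathbb E\cos_n\ge\sqrt{n/p}\,\big(c/2-\sqrt{C/n}\big).$$
This proves (b) once $n$ exceeds a constant. ∎
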